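# An Asymptotically Sharp Lower Bound on the Order of Multivariate Bonferroni Inequalities with Bounded Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $s$ sequences of events, of lengths $n_1\ge\dots\ge n_s$, and the probability that for every $j$ at least $r_j$ events of the $j$th sequence occur. Let $m^*$ be the smallest total order of cross moments for which the sharp bounds on this probability are never the trivial pair $0,1$. We prove that if the $r_j$ are bounded and $D/\ln(2s)\to\infty$, then $m^*$ is asymptotic to
$$D=\min_{0\le k\le s}\Big\{r_1+\dots+r_k+\max_{j>k}\sqrt{2n_j\ln j}\Big\}.$$
For a common length $n$ and a fixed common threshold $r$, with $s\to\infty$ and $\ln s=o(n)$, this gives $m^*\sim\min\{rs,\sqrt{2n\ln s}\}$. Here $rs$ is the order at which the inequalities of Meyer and Prékopa begin. As a consequence, the largest threshold degree of a read-once DNF formula in $N$ variables is asymptotic to $(2N\ln N)^{1/3}$, which exceeds the Minsky–Papert lower bound of order $N^{1/3}$.

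**Key words:** multivariate discrete moment problem, Bonferroni inequalities, linear programming, threshold degree.

## 1 Introduction

A moment bound on a probability can be uninformative for two reasons. The bound may be a poor one, and then a better dual feasible basis will improve it. Or the moments may be compatible with every value of the probability, and then no method can help. In this paper we determine, asymptotically, up to which order the second situation can occur in the multivariate Bonferroni problem.

Multivariate Bonferroni inequalities go back to Meyer (1969). Prékopa (1993) placed them in the framework of the multivariate discrete moment problem. Refinements are due, among others, to Galambos and Xu (1995), Chen and Seneta (2000), Ding and Seneta (2015) and Mádi-Nagy and Prékopa (2015). For a single sequence of events, the limits of all such inequalities were studied by Linial and Nisan (1990) and Kahn, Linial and Samorodnitsky (1996).

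Let $\xi_j$ be the number of events that occur among $A_{j1},\dots,A_{jn_j}$, where $n_1\ge\dots\ge n_s$. Given thresholds $1\le r_j\le n_j$, put
$$Z=\prod_{j=1}^s\{0,\dots,n_j\},\qquad T=\{z\in Z: z_j\ge r_j\text{ for all }j\},\qquad R_k=r_1+\dots+r_k .$$
Suppose that the cross binomial moments $S_\alpha=E\big[\prod_j\binom{\xi_j}{\alpha_j}\big]$ are known for $\alpha_1+\dots+\alpha_s\le m$. The sharp bounds $V_{\min}$, $V_{\max}$ on $P(\xi\in T)$ are the optimum values of
$$\min(\max)\ \sum_{z\in T}p_z\quad\text{subject to}\quad \sum_{z\in Z}\prod_j\binom{z_j}{\alpha_j}p_z=S_\alpha\ \ \Big(\sum_j\alpha_j\le m\Big),\quad p\ge0. \tag{1.1}$$
Let $W(m)$ be the largest value of $V_{\max}-V_{\min}$ over all feasible right hand sides, and let
$$m^*=\min\{m: W(m)<1\}.$$
For $m<m^*$ there are two distributions with the same moments up to total order $m$, one with $P(\xi\in T)=0$ and one with $P(\xi\in T)=1$. At these moments every valid bound, linear or not, is trivial.

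The sums in Theorems 6.1 and 6.3 of Prékopa (1993) are empty for $m<R_s$. The first nonempty one gives $P(\xi\in T)\le S_{r_1\cdots r_s}$. Its right hand side vanishes whenever its left hand side does, so $m^*\le R_s$. We ask how far below $R_s$ any other method can start. The answer is expressed by
$$D=\min_{0\le k\le s}\Big\{R_k+\max_{k<j\le s}\sqrt{2n_j\ln j}\Big\}, \tag{1.2}$$
where an empty maximum is $0$. Our main result, Theorem 5.2, is that
$$m^*\sim D\qquad\text{if the $r_j$ are bounded and } D/\ln(2s)\to\infty. \tag{1.3}$$

The closest earlier results concern $r_j=1$. In that case $m^*$ is known in complexity theory as the threshold degree of a read-once CNF or DNF formula; see the survey of Bun and Thaler (2022).

- For a common length $n$, the argument of Minsky and Papert (1969) gives $m^*=\Omega(\min\{s,\sqrt n\})$. The approximations of Buhrman, Cleve, de Wolf and Zalka (1999) give $m^*=O(\min\{s,\sqrt{n\ln s}\})$.
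- In terms of $N=\sum n_j$, the Minsky–Papert bound has order $N^{1/3}$. Klivans and Servedio (2004) matched it from above up to a logarithmic factor.
- O'Donnell and Servedio (2010) and Sherstov (2018) obtained larger lower bounds for formulas of depth at least three.

To our knowledge, the logarithmic gap at depth two has remained open. Relation (1.3) closes it for read-once formulas and identifies the constant. It also covers unequal lengths and bounded thresholds greater than one.

We work with the dual of (1.1). Let $f$ be the indicator of $T$. Differences of two distributions with equal moments are exactly the signed measures of total variation at most $2$ that annihilate all polynomials of total degree at most $m$. Linear programming duality therefore gives
$$W(m)=\min_{\deg Q\le m}\Big\{\max_Z(f-Q)-\min_Z(f-Q)\Big\}. \tag{1.4}$$
Adding a constant to an optimal $Q$, we may assume that
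$$1-W(m)\le Q\le1\ \text{ on }T,\qquad Q\le0\ \text{ on }Z\setminus T. \tag{1.5}$$
We call $Q$ *separating* if $Q>0$ on $T$ and $Q\le0$ on $Z\setminus T$. A separating polynomial cannot have the same expectation under a distribution on $T$ and one on $Z\setminus T$. Together with (1.5), this shows that $m^*$ is the least degree of a separating polynomial.

## 2 Univariate Approximation and Extrapolation

In this section $C$ denotes constants depending only on the threshold $r$ and on any measure declared fixed. The tools are classical. Discrete orthogonal polynomials were applied to related extremal problems by Krasikov (2004), and damping kernels by Borwein, Erdélyi and Kós (1999).

**Lemma 2.1** *Let $0\le d<n$. Let $\Delta(n,d)$ be the squared distance, in $\ell^2(\{0,\dots,n\})$, of the indicator of $0$ from the polynomials of degree at most $d$. Then*
$$\Delta(n,d)=\prod_{l=0}^d\frac{n-l}{n+1+l},\qquad \frac{d^2}{n}\le-\ln\Delta(n,d)\le\frac{(d+1)^2}{n-d}. \tag{2.1}$$

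**Proof.** Put $M=n+1$. The discrete Chebyshev polynomials $t_i$ are orthogonal on $\{0,\dots,n\}$, and
$$\|t_i\|_2^2=\frac{M}{2i+1}\prod_{l=1}^i(M^2-l^2),\qquad |t_i(0)|=\prod_{l=1}^i(M-l);$$
see Szegő (1975), Section 2.8. Hence
$$\Delta(n,d)=1-\sum_{i=0}^d\frac{2i+1}{M}\prod_{l=1}^i\frac{M-l}{M+l},$$
which equals the stated product by induction on $d$. The estimates follow by summing
$$\frac{2(2l+1)}{2n+1}\le\ln\frac{n+1+l}{n-l}\le\frac{2l+1}{n-l}.\qquad\square$$

For an integer $\ell\ge1$ define the Fejér kernel by
$$F_\ell(n\sin^2\theta)=\Big(\frac{\sin\ell\theta}{\ell\sin\theta}\Big)^2 .$$
It is a polynomial of degree $\ell-1$ satisfying
$$F_\ell(0)=1,\qquad 0\le F_\ell(z)\le\min\{1,\,n/(\ell^2z)\}\quad(0<z\le n). \tag{2.2}$$
Let $\Omega=\{r,\dots,n\}$, and let $L_0,\dots,L_{r-1}$ be the fundamental Lagrange polynomials of the points $0,\dots,r-1$. Put
$$g_i(z)=L_i(z)\,F_{\lceil\sqrt n\rceil}(z-i)^{2r-1},\qquad 0\le i<r .$$
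For $z\in\Omega$ we have $|L_i(z)|\le z^{r-1}$ and $z-i\ge z/r$. Therefore
$$\deg g_i\le3r\sqrt n,\qquad g_i(i')=\delta_{ii'}\ \ (0\le i'<r),\qquad |g_i(z)|\le Cz^{-r}\ \ (z\in\Omega). \tag{2.3}$$

**Lemma 2.2** *For every integer $d\ge0$ there is a polynomial $u$ of degree at most $d+3r\sqrt n$ that differs from the indicator of $\{z<r\}$ by at most $Ce^{-d^2/(2n)}$ on $\{0,\dots,n\}$.*

**Proof.** There is a polynomial $v$ of degree at most $d$ that is within $e^{-d^2/(2n)}$ of the indicator of $0$ on $\{0,\dots,n\}$. This follows from Lemma 2.1 if $d<n$, and by interpolation otherwise. Take $u(z)=\sum_{i<r}g_i(z)v(z-i)$ and use (2.3). $\square$

For a signed measure $a$ write $a(h)=\sum_z a(z)h(z)$. We write $a\equiv_d b$ if $a(h)=b(h)$ for all polynomials $h$ of degree at most $d$. For measures on $\Omega$ we use the norm
$$\|a\|=\sum_{z\in\Omega}|a(z)|\,z^{r-1}.$$

**Lemma 2.3** *Let $r$ and a signed measure $a$ be fixed.*

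(a) *Suppose that $a$ is supported on $\{0,\dots,r-1\}$, that $d/\sqrt n\to\infty$ and that $d/n\to0$. Then there is a measure $\tilde a\equiv_d a$ on $\Omega$ with*
$$\|\tilde a\|\le\exp\big((1+o(1))\,d^2/(2n)\big).$$

(b) *Suppose that $a$ is supported on $\{0,\dots,2r-1\}$, that $a\equiv_{r-1}0$ and that $n/\ell^2\ge8r^3$. Then there is a measure $\tilde a\equiv_\ell a$ on $\Omega$ with $\|\tilde a\|\le C\ell^2/n$.*

**Proof.** By the Hahn–Banach theorem, it suffices to prove the stated bounds for $|a(h)|$, where $h$ has degree at most $d$ (respectively $\ell$) and $|h(z)|\le z^{r-1}$ on $\Omega$.

*Proof of (a).* For $i<r$ let $H(x)=(hg_i)(x+i)$. Its degree is at most $d'=\lfloor d+3r\sqrt n\rfloor\sim d$. By (2.3), $H(0)=h(i)$ and $\sum_{x=1}^{n-i}H(x)^2\le C$. If $h(i)\ne0$, comparing $H/H(0)$ with the indicator of $0$ gives
$$h(i)^2\,\Delta(n-i,d')\le C.$$
Now use (2.1).

*Proof of (b).* Put $X=n/\ell^2$ and $H=hF_\ell^{\,r-1}$. Then $\deg H\le r\ell$, and $|H|\le X^{r-1}$ on $\Omega$ by (2.2). Markov's inequality on $[0,n]$ gives
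$$\max|H'|\le(2r^2/X)\max|H|.$$
Every point of $[0,n]$ is within distance $r$ of $\Omega$, so $\max|H|\le2X^{r-1}$.

Repeated use of Markov's inequality gives $|H^{(i)}|\le CX^{r-1-i}$ and $|F_\ell^{(i)}|\le(2/X)^i$ for $i\le r$. In particular $F_\ell\ge1/2$ on $[0,2r]$. Differentiating $h=HF_\ell^{\,1-r}$, we obtain $|h^{(r)}|\le C/X$ on $[0,2r]$. Since $a\equiv_{r-1}0$, Taylor's formula gives $|a(h)|\le C/X$. $\square$

## 3 An Upper Bound on the Total Order

We treat the longest sequences by a product, as in the first Bonferroni term, and the remaining ones by a sum.

**Theorem 3.1** *For every $\bar r$ and $\gamma>0$ there is a constant $C(\bar r,\gamma)$ such that*
$$m^*\le(1+\gamma)D+C(\bar r,\gamma)$$
*whenever all $r_j\le\bar r$.*

**Proof.** Let $k$ attain the minimum in (1.2). Put $x=\max_{j>k}\sqrt{2n_j\ln j}$ and $d=\lceil(1+\gamma/2)x\rceil$. For $j>k$ let $u_j$ be the polynomial of Lemma 2.2 for $n_j,r_j,d$. Its error is at most $Cj^{-1-\gamma}$, where $C$ depends only on $\bar r$.

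Choose $k_0=k_0(\bar r,\gamma)$ so that
$$C\sum_{j>k_0}j^{-1-\gamma}<\frac12,\qquad 3\bar r\le\frac\gamma2\sqrt{2\ln k_0},$$
and let $k'=\min\{s,\max\{k,k_0\}\}$. Then
$$Q(z)=\prod_{j\le k'}\binom{z_j}{r_j}\cdot\Big(\frac12-\sum_{j>k'}u_j(z_j)\Big) \tag{3.1}$$
is separating. For $j>k'$ we have $\deg u_j\le(1+\gamma)x+1$. Hence
$$\deg Q\le R_k+\bar rk_0+(1+\gamma)x+1.\qquad\square$$

## 4 A Growth Inequality for Sequences of Equal Length

Consider $k$ sequences with a common length $n$ and a common threshold $r$, so that $T=\Omega^k$. We construct a curve of distributions on $T$ along which the expectation of a separating polynomial grows almost like $\tau^{rk}$, apart from a remainder that depends only on its terms of high degree.

Restriction to a curve is the idea of Minsky and Papert (1969). Tensor products of univariate dual solutions are used by Bun and Thaler (2015) and Sherstov (2018). The additional device here is to replace the values below the threshold in two stages. A small correction matches the moments up to order about $\sqrt n$, and a large correction matches the further moments. The large correction annihilates low degrees, so it can act on only a few variables of any monomial.

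**Theorem 4.1** *Fix $r\ge1$ and $\gamma,\eta\in(0,1)$. Consider a sequence of integer parameters with*
$$k\to\infty,\qquad \frac m{\ln k}\to\infty,\qquad \gamma m\le d\le3m,\qquad r=1\ \text{ or }\ k\le m, \tag{4.1}$$
*and let $n=\lceil d^2/(2(1-\gamma)^2\ln k)\rceil$. For all sufficiently late members of the sequence there are probability distributions $\Pi_\tau$ on $T$ and linear functionals $\Phi_\tau$, for $\eta\le\tau\le1$, with the following properties.*

(a) *For every polynomial $Q$, the expectation $\Pi_\tau(Q)$ is a polynomial in $\tau$ of degree at most $\deg Q$.*

(b) *If $\deg Q\le d$, then $\Phi_\tau(Q)=0$.*

(c) *If $\deg Q\le m$, $Q\ge0$ on $T$ and $Q\le0$ on $Z\setminus T$, then*
$$\tau\,\partial_\tau\Pi_\tau(Q)\ge(1-o(1))\,rk\,\Pi_\tau(Q)-\Phi_\tau(Q), \tag{4.2}$$
$$|\Phi_\tau(Q)|\le C_0^m\,\Pi_\tau(Q). \tag{4.3}$$

*The term $o(1)$ is uniform in $Q$ and $\tau$. The constant $C_0\ge1$ depends on $r$ and $\gamma$, but not on $\eta$.*

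**Proof.** The assumptions imply $d/\sqrt n\to\infty$, $n/m\to\infty$ and $n=O(m^2)$. All assertions below refer to sufficiently late members of the sequence.

*Construction.* Let $\pi$ be the uniform distribution on $\{r,\dots,2r-1\}$, and let $\varphi$ be the counting measure on $\{0,\dots,r-1\}$. Let $\sigma$ be the signed measure on $\{0,\dots,r-1\}$ with $\sigma\equiv_{r-1}\pi$. Then $|\sigma|\le c\varphi$ for some $c=c(r)$. For $r=1$, $\sigma$ is the unit mass at $0$.

Put $Y=k^{1-\gamma}$. Since $d^2/(2n)\le(1-\gamma)^2\ln k$, Lemma 2.3(a) gives measures on $\Omega$ with
$$\tilde\sigma\equiv_d\sigma,\qquad\tilde\varphi\equiv_d\varphi,\qquad\|\tilde\sigma\|+\|\tilde\varphi\|=o(Y).$$
Let $\ell=\lceil\delta\sqrt n\rceil$, where the small constant $\delta=\delta(r,\eta)>0$ is chosen below. Lemma 2.3(b) gives a measure $a\equiv_\ell\sigma-\pi$ on $\Omega$ with $\|a\|\le C\delta^2$. Define measures on $\Omega$ by
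$$\beta=\frac{\pi+a-\tilde\sigma}{Y},\qquad \omega(z)=\frac{|\tilde\varphi(z)|}{Y}+n^{-r-1},\qquad b=|a|+|\beta|+\omega .$$
Since $\ell\le d$, we have $\beta\equiv_\ell0$. Also $\|b\|\le C\delta^2+o(1)$.

Let $b^\circ$ be the signed measure on $\{r,\dots,2r-1\}$ with $b^\circ\equiv_{r-1}b$. The moments of $b$ of order less than $r$ are at most $\|b\|$, so $|b^\circ|\le C\|b\|\pi$. We choose $\delta$ so that $|b^\circ|\le\eta^r\pi$, and put
$$\nu=\nu_{\tau,y}=\pi+a+y\beta+(\tau/\eta)^r(b-b^\circ). \tag{4.4}$$
This measure has total mass $1$. For $\eta\le\tau\le1$ and $|y|\le1$ it satisfies $\nu\ge\omega$, so it is a probability distribution on $\Omega$. Define
$$p(\tau,y)=\nu^{\otimes k}(Q),\qquad \Pi_\tau(Q)=\frac12\int_{-1}^1p(\tau,y)\,dy .$$

*Proof of (a).* The moment $\nu(z^i)$ does not depend on $\tau$ if $i<r$, and has degree at most $r\le i$ in $\tau$ otherwise. This proves (a).

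Similarly, $\nu(z^i)$ is affine in $y$ and does not depend on $y$ if $i\le\ell$. Hence, for $\deg Q\le m$,
$$\deg_y p\le K:=\lfloor m/\ell\rfloor=O(\sqrt{\ln k}). \tag{4.5}$$

*Proof of (b) and (4.2).* For a signed measure $\mu$ on $\{0,\dots,n\}$ write
$$[\mu]=\sum_{j=1}^k\big(\nu^{\otimes(j-1)}\otimes\mu\otimes\nu^{\otimes(k-j)}\big)(Q).$$
Thus $[\nu]=kp$ and $[\beta]=\partial_yp$. From (4.4) we get $\tau\partial_\tau\nu=r(\nu-\tilde\sigma-(Y+y)\beta)$. Consequently
$$\frac\tau r\,\partial_\tau p=kp-(Y+y)\partial_yp-[\sigma]-[\tilde\sigma-\sigma]. \tag{4.6}$$
Let $Q$ be as in (c). We estimate the second and third terms on the right.

A nonnegative polynomial of degree at most $K$ on $[-1,1]$ is bounded by $(K+1)^2$ times its mean. This follows from its Legendre expansion, since the Legendre polynomials are bounded by $1$. Integration by parts and (4.5) therefore give
$$\frac12\int_{-1}^1(Y+y)\,\partial_yp\,dy\le Yp(\tau,1)\le Y(K+1)^2\,\Pi_\tau(Q)=o(k)\,\Pi_\tau(Q). \tag{4.7}$$

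If $r=1$, then $[\sigma]\le0$, and we put $\Psi=0$. If $r>1$, put
$$\Psi=(\nu+\tilde\varphi/Y)^{\otimes k}(Q)-(\nu+\varphi/Y)^{\otimes k}(Q).$$
The first term is nonnegative, because $\nu+\tilde\varphi/Y$ is a nonnegative measure on $\Omega$. In the expansion of $(\nu+\varphi/Y)^{\otimes k}(Q)$, every term containing $\varphi$ is nonpositive, so this quantity is at most $p+[\varphi]/Y$. Hence $-[\varphi]\le Y(p+\Psi)$. Moreover $[\sigma]\le-c[\varphi]$, since $|\sigma|\le c\varphi$ and $Q\le0$ outside $T$. For every $r$ we thus have
$$[\sigma]\le cYp+cY\Psi. \tag{4.8}$$
Define the linear functional
$$\Phi_\tau(Q)=\frac r2\int_{-1}^1\big([\tilde\sigma-\sigma]+cY\Psi\big)\,dy .$$
It satisfies (b), because $\tilde\sigma\equiv_d\sigma$ and $\tilde\varphi\equiv_d\varphi$. Averaging (4.6) over $y$ and using (4.7), (4.8) and $Y=o(k)$, we obtain (4.2).

*Proof of (4.3).* Differences of order $m+1$ annihilate polynomials of degree at most $m$. Using them to move mass to the right, one point at a time, we obtain measures $\hat\sigma\equiv_m\sigma$ and $\hat\varphi\equiv_m\varphi$ on $\{r,\dots,r+m\}\subset\Omega$, of total variation at most $C2^{r(m+1)}$.

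We have $\nu\ge n^{-r-1}$ on $\Omega$, and $n,k,Y\le2^m$. Hence there is a constant $C_1=C_1(r)\ge1$ with
$$|\tilde\sigma-\hat\sigma|\le C_1^m\nu,\qquad|\tilde\varphi-\hat\varphi|\le C_1^m\nu .$$
Since $\deg Q\le m$, we may replace $\sigma,\varphi$ by $\hat\sigma,\hat\varphi$ in $\Phi_\tau(Q)$. As $Q\ge0$ on $T$, this gives $|[\tilde\sigma-\sigma]|\le kC_1^mp$.

For $r>1$, expand the $k$th tensor power of
$$\nu+\hat\varphi/Y=(\nu+\tilde\varphi/Y)+(\hat\varphi-\tilde\varphi)/Y .$$
The first summand lies between $0$ and $2\nu$. The second annihilates degrees up to $\min\{d,m\}\ge\gamma m$, so terms containing it more than $1/\gamma$ times vanish on $Q$. There are at most $2^k$ terms, whence
$$|\Psi|\le4^kC_1^{m/\gamma}p .$$
In this case $k\le m$, and (4.3) follows. $\square$

## 5 The Lower Bound for Sequences of Arbitrary Lengths

We now combine several groups of sequences. The growth forced by the earlier groups uses up part of the degree, and this makes the remainder of the next group negligible.

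Three operations turn a separating polynomial into a separating polynomial for a smaller problem, without raising its degree:

- fixing a variable at $z_j=r_j$;
- decreasing $n_j$;
- substituting $z_j+r_j-1$ for $z_j$, which replaces $(n_j,r_j)$ by $(n_j-r_j+1,1)$.

**Theorem 5.1** *Fix $G$, $\bar r$ and $\gamma\in(0,1)$. Consider a sequence of problems whose variables form $G$ groups. Group $g$ has $k_g$ variables, with common length $n^{(g)}$ and common threshold $r^{(g)}\le\bar r$. Put $w_g=r^{(g)}k_g$.*

*Suppose that there are integers $m,d_1,\dots,d_G$ such that each $(k_g,m,d_g,r^{(g)})$ satisfies (4.1) and, with $d_{G+1}=0$,*
$$d_g\le(1-\gamma)\sqrt{2n^{(g)}\ln k_g}\qquad(1\le g\le G), \tag{5.1}$$
$$d_g+w_1+\dots+w_{g-1}\ge(1+\gamma)m\qquad(1\le g\le G+1). \tag{5.2}$$
*Then $m^*>m$ for all sufficiently late members of the sequence.*

**Proof.** By (5.1) we may decrease each $n^{(g)}$ to the value used in Theorem 4.1. Let $C_0$ be the largest of the constants of that theorem for $r\le\bar r$. Fix $\lambda>2$ with
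$$8C_0(2/\lambda)^{\gamma/2}<1, \tag{5.3}$$
and apply Theorem 4.1 to every group with $\eta=\lambda^{-G}$.

Suppose that $Q$ is separating and $\deg Q\le m$. On $[\eta,1]^G$ define
$$q(\tau_1,\dots,\tau_G)=\big(\Pi^{(1)}_{\tau_1}\otimes\dots\otimes\Pi^{(G)}_{\tau_G}\big)(Q)>0 .$$
Define $\psi_g$ in the same way, with $\Phi^{(g)}_{\tau_g}$ in place of $\Pi^{(g)}_{\tau_g}$.

Apply parts (a) and (b) of Theorem 4.1 to each monomial of $Q$. This shows that $q$ is a polynomial of total degree at most $m$. It also shows that $\psi_g=0$ if $d_g\ge m$, and that otherwise $\psi_g$ is a polynomial of total degree at most $m-d_g$ in $\tau_1,\dots,\tau_{g-1}$.

Averaging over the other groups preserves the sign conditions in group $g$. Hence part (c) gives
$$\tau_g\,\partial_{\tau_g}q\ge(1-o(1))\,w_g\,q-\psi_g,\qquad|\psi_g|\le C_0^mq. \tag{5.4}$$
Put $\psi_{G+1}=q$. The degree bound and the second inequality in (5.4) then hold for $g=G+1$ as well.

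We prove by induction that
$$|\psi_g|<q\quad\text{on }B_g=[\lambda^{g-1}\eta,1]^G,\qquad g=1,\dots,G+1. \tag{5.5}$$
This is clear when $d_g\ge m$, which includes $g=1$ by (5.2). Otherwise put $e=m-d_g$ and take $\tau\in B_g$. Let $\tau(u)$ be obtained from $\tau$ by multiplying its first $g-1$ coordinates by $u$. For $1/\lambda\le u\le1$ this point lies in $B_{g-1}$, and hence in all earlier boxes.

Since each $w_h\to\infty$, the induction hypothesis, (5.4) and (5.2) give
$$u\frac{d}{du}\ln q(\tau(u))\ge(1-o(1))\sum_{h<g}w_h\ge e+\frac{\gamma m}2 .$$
Therefore, for $1/\lambda\le u\le2/\lambda$,
$$|\psi_g(\tau(u))|\le C_0^m\,(2/\lambda)^{e+\gamma m/2}\,q(\tau).$$

The function $u\mapsto\psi_g(\tau(u))$ is a polynomial of degree at most $e$. By the extremal property of Chebyshev polynomials, its modulus at $u=1$ is at most $(4\lambda)^e$ times its maximum modulus on $[1/\lambda,2/\lambda]$. Using $e\le m$ and (5.3), we get
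$$|\psi_g(\tau)|\le8^eC_0^m(2/\lambda)^{\gamma m/2}q(\tau)<q(\tau).$$
This proves (5.5). For $g=G+1$ it says that $q<q$ at $(1,\dots,1)$, a contradiction. $\square$

**Theorem 5.2** *Fix $\bar r$. Along every sequence of problems with all $r_j\le\bar r$ and $D/\ln(2s)\to\infty$, we have $m^*/D\to1$.*

**Proof.** Since $D\to\infty$, Theorem 3.1 gives $\limsup m^*/D\le1$. Suppose that, for some $0<\varepsilon<1/10$, we have $m^*\le m:=\lfloor(1-5\varepsilon)D\rfloor$ along a subsequence. We construct groups that contradict Theorem 5.1.

Let $b=\lfloor\varepsilon D/\bar r\rfloor$ and consider the blocks of indices $J_i=\{(i-1)b+1,\dots,ib\}$. The thresholds in one block sum to at most $\varepsilon D$. Since $R_s\ge D$, there is a first $I$ with $R_{Ib}\ge(1-3\varepsilon)D$, and it satisfies
$$Ib\le R_{Ib}\le(1-2\varepsilon)D.$$
In particular $I$ is bounded.

By (1.2), for each $i\le I$ there is an index $j_i>ib$ with $\sqrt{2n_{j_i}\ln j_i}\ge D-R_{ib}$. Put $d^{[i]}=\lfloor(1-\varepsilon)D-R_{ib}\rfloor$. Then
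$$\varepsilon D-1\le d^{[i]}\le D,\qquad d^{[i]}\le(1-\varepsilon)\sqrt{2n_{j_i}\ln j_i}. \tag{5.6}$$
Since $D/\ln(2s)\to\infty$, this implies $n_{j_i}\to\infty$. We process $i=1,\dots,I$ in order.

*Case 1: $j_i\le3D$.* Split $J_i$ according to the value of $r_j$, and discard the classes with fewer than $\varepsilon b/\bar r^2$ members. The discarded thresholds sum to at most $\varepsilon b$. Each remaining class becomes a group, with length decreased to $n_{j_i}$ and with $d_g=d^{[i]}$. Its size satisfies $k_g\le m$ and $\ln k_g\ge(1-o(1))\ln j_i$.

*Case 2: $j_i>3D$.* Take all indices $(i-1)b<j\le j_i$ as one group. Shift their thresholds to $1$, decrease their lengths to $n_{j_i}-\bar r$, and put $d_g=d^{[i]}$. This group has $k_g\ge2j_i/3\ge2D$ members. The process stops here.

Every unused variable is fixed at its threshold. The number of groups is bounded, so we may assume that it is constant. Take $\gamma=\varepsilon/2$. Conditions (4.1) and (5.1) eventually hold by (5.6) and $m/\ln s\to\infty$.

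It remains to check (5.2). The thresholds discarded in Case 1 sum to at most $\varepsilon Ib\le\varepsilon D$. For a group formed at step $i$, the left hand side of (5.2) is therefore at least
$$d^{[i]}+R_{(i-1)b}-\varepsilon D\ge(1-3\varepsilon)D-1 .$$
For $g=G+1$ it is at least $(1-4\varepsilon)D$, however the process ended. Both quantities eventually exceed $(1+\gamma)m$. Theorem 5.1 now gives a contradiction. $\square$

**Remark.** Some restriction on $s$ is necessary. If all $n_j=r_j=1$, then $m^*=1$ while $D\to\infty$. We make no claim for unbounded thresholds. There is also no corresponding obstruction for $P(\xi_1=r_1,\dots,\xi_s=r_s)$, since that event is separated by the quadratic $1-\sum_j(z_j-r_j)^2$.

## 6 Consequences for Multivariate Bonferroni Inequalities

We first consider sequences of equal length. Besides the value of $m^*$, we obtain an abrupt change in the worst-case width at order $\sqrt{2n\ln s}$.

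**Theorem 6.1** *Fix $r$ and $\gamma\in(0,1)$. Let all $n_j=n$ and all $r_j=r$, where $s\to\infty$ and $\ln s=o(n)$. Then:*

(a) $m^*\sim\min\{rs,\sqrt{2n\ln s}\}$.

(b) *If $m\le(1-\gamma)\sqrt{2n\ln s}$, then eventually $W(m)\ge1-e^{-s}$.*

(c) *If $m\ge(1+\gamma)\sqrt{2n\ln s}$, then eventually $W(m)\le1-1/(2s)$.*

**Proof of (a).** The minimum in (1.2) is attained at $k=0$ or $k=s$, and Theorem 5.2 applies.

**Proof of (b).** Since $W$ is nonincreasing, we may take $m=\lfloor(1-\gamma)\sqrt{2n\ln s}\rfloor$. Let $Q$ satisfy (1.5). Shift the thresholds to $1$ and decrease the lengths to $\lceil m^2/(2(1-\gamma/2)^2\ln s)\rceil$.

Apply Theorem 4.1 with $k=s$, $d=m$, $\eta=e^{-2}$, and $\gamma/2$ in place of $\gamma$. Then $\Phi_\tau(Q)=0$, so $\tau^{-s/2}\Pi_\tau(Q)$ is nondecreasing by (4.2). Hence
$$1-W(m)\le\Pi_\eta(Q)\le e^{-s}\Pi_1(Q)\le e^{-s}.$$

**Proof of (c).** Take $u$ from Lemma 2.2 with $d=\lceil(1+\gamma/2)\sqrt{2n\ln s}\rceil$. Eventually $\deg u\le m$. The sum $U=\sum_ju(z_j)$ differs by $o(1)$, uniformly on $Z$, from the number of indices $j$ with $z_j<r$. Thus
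$$\frac{1-o(1)}s\le f+\frac Us\le1+\frac{o(1)}s .$$
Use $Q=-U/s$ in (1.4). $\square$

Under these assumptions, the order $rs$ at which Prékopa's inequalities begin cannot be lowered by any fixed proportion when $n\ge r^2s^2/(2\ln s)$. It can be so lowered when $n$ is smaller than this value by a fixed proportion.

Next we prescribe only the total number of events.

**Theorem 6.2** *Fix $r$, and let all $r_j=r$. As $N\to\infty$, the largest value of $m^*$ over all $s$ and all lengths $n_j\ge r$ with $\sum_jn_j=N$ is*
$$(1+o(1))\,(2rN\ln N)^{1/3}.$$

**Proof.** For the lower bound take
$$n_j=r+\Big\lfloor\frac{r^2(s-j)^2}{2\ln s}\Big\rfloor,$$
with $s$ as large as $\sum n_j\le N$ permits, and add the surplus to $n_1$. Then $N\sim r^2s^3/(6\ln s)$, so $rs\sim(2rN\ln N)^{1/3}$. For $k<s$, the index $j=\max\{k+1,\lceil s/\ln s\rceil\}$ gives
$$rk+\sqrt{2n_j\ln j}\ge(1-o(1))\,rs,$$
uniformly in $k$. Hence $D\sim rs$, and Theorem 5.2 applies.

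For the upper bound, by Theorem 3.1 it suffices to estimate $D$, and we may assume that $D\to\infty$. Fix $\delta\in(0,1)$. For each integer $k\ge0$ with $rk\le(1-\delta)D$ there is an index $j>k$ with
$$2n_j\ln j\ge(D-rk)^2\ge\delta^2D^2 .$$
If one of these indices exceeds $D^{1+\delta}$, then $N\ge jn_j\ge D^3$ for large $D$. Otherwise $n_{k+1}\ge(D-rk)^2/(2(1+\delta)\ln D)$ for all these $k$, and summation gives
$$N\ge\frac{(1-\delta^3)D^3}{6r(1+\delta)\ln D}.$$
Since $\delta$ is arbitrary, $D^3\le(1+o(1))\,2rN\ln N$. $\square$

**Remark.** The value of $m^*$ does not change if we know the probability of every intersection of at most $m$ of the events $A_{ji}$. Indeed, take a separating polynomial in the $N$ indicators and average it over the permutations within each sequence. The result is a separating polynomial in $\xi_1,\dots,\xi_s$ of no larger degree. This is the symmetrization of Minsky and Papert (1969).

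For $r=1$ it follows that $m^*$ is the least degree of a polynomial whose sign represents $\bigwedge_j\bigvee_ix_{ji}$. Negating the variables or the function does not change this degree. Theorem 6.2 therefore shows that the largest threshold degree of a read-once CNF or DNF formula in $N$ variables is $(1+o(1))(2N\ln N)^{1/3}$.

## 7 Numerical Examples

Let $s=2$, $n_1=n_2=2$ and $r_1=r_2=1$. The unit mass at $(1,1)$ and the uniform distribution on $\{(0,2),(2,0)\}$ have the same first moments. They give $T$ the probabilities $1$ and $0$. Hence $m^*=2=R_s$, and no inequality of lower order is informative at these moments.

Now let $s=1000$, $n_j=100$ and $r_j=1$. The first nonempty Bonferroni sum has total order $1000$. Let $v$ be the least squares polynomial of Lemma 2.1 with $d=39$. Its error is at most $e^{-39^2/200}<0.000499$. Thus $\frac12-\sum_jv(z_j)$ is separating, and $m^*\le39$.

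For comparison, $D=\sqrt{200\ln1000}\approx37.2$. Our lower bound is asymptotic, so it does not determine $m^*$ for these particular parameters.

## References

[1] Borwein, P., T. Erdélyi and G. Kós (1999). Littlewood-Type Problems on $[0,1]$. *Proc. London Math. Soc.* **79**, 22–46.

[2] Buhrman, H., R. Cleve, R. de Wolf and C. Zalka (1999). Bounds for Small-Error and Zero-Error Quantum Algorithms. *Proc. 40th FOCS*, 358–368.

[3] Bun, M. and J. Thaler (2015). Hardness Amplification and the Approximate Degree of Constant-Depth Circuits. *Proc. 42nd ICALP*, 268–280.

[4] Bun, M. and J. Thaler (2022). Approximate Degree in Classical and Quantum Computing. *Foundations and Trends in Theoretical Computer Science* **15**, 229–423.

[5] Chen, T. and E. Seneta (2000). A Refinement of Multivariate Bonferroni-Type Inequalities. *J. Appl. Prob.* **37**, 276–282.

[6] Ding, Q. and E. Seneta (2015). Bivariate Binomial Moments and Bonferroni-Type Inequalities. arXiv:1511.06640.

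[7] Galambos, J. and Y. Xu (1995). Bivariate Extension of the Method of Polynomials for Bonferroni-Type Inequalities. *J. Multivariate Anal.* **52**, 131–139.

[8] Kahn, J., N. Linial and A. Samorodnitsky (1996). Inclusion-Exclusion: Exact and Approximate. *Combinatorica* **16**, 465–477.

[9] Klivans, A. R. and R. A. Servedio (2004). Learning DNF in Time $2^{\tilde O(n^{1/3})}$. *J. Comput. System Sci.* **68**, 303–318.

[10] Krasikov, I. (2004). Multiplicity of Zeros and Discrete Orthogonal Polynomials. *Results Math.* **45**, 59–66.

[11] Linial, N. and N. Nisan (1990). Approximate Inclusion-Exclusion. *Combinatorica* **10**, 349–365.

[12] Mádi-Nagy, G. and A. Prékopa (2015). Bivariate Bonferroni-Type Inequalities Based on Multivariate Lagrange Interpolation. *Studia Sci. Math. Hungar.* **52**, 21–39.

[13] Meyer, R. M. (1969). Note on a 'Multivariate' Form of Bonferroni's Inequalities. *Ann. Math. Statist.* **40**, 692–693.

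[14] Minsky, M. and S. Papert (1969). *Perceptrons.* MIT Press, Cambridge, MA.

[15] O'Donnell, R. and R. A. Servedio (2010). New Degree Bounds for Polynomial Threshold Functions. *Combinatorica* **30**, 327–358.

[16] Prékopa, A. (1993). Bounds on Probabilities and Expectations Using Multivariate Moments of Discrete Distributions. *RUTCOR Research Report* 34-93.

[17] Sherstov, A. A. (2018). Breaking the Minsky–Papert Barrier for Constant-Depth Circuits. *SIAM J. Comput.* **47**, 1809–1857.

[18] Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). American Mathematical Society, Providence, RI.
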